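\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{Optimal Execution of Entropy-Regularized Policies Against Adaptive Opponents in Regime-Switching Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous-time reinforcement learning analyzes entropy-regularized policies through exploratory dynamics, whose coefficients are averaged over the policy. An agent that executes such a policy must hold each sampled action for some time. In a game, an opponent who watches the state can infer that action and respond to it, and existing error bounds do not allow for this. We determine the smallest execution error achievable with $n$ expected action switches, uniformly over opponents and bounded path-dependent payoffs, in a regime-switching diffusion model. If the players' actions enter the drift additively, the optimal order is $n^{-1}$ for every nondegenerate policy, while the usual sampling on a time grid gives only $n^{-1/2}$. The optimal order is attained by an algorithm that switches just often enough to cancel what the opponent has learned. If the actions interact in the drift, the optimal order is $n^{-1/2}$. If the action affects the volatility, the error does not vanish. For a continuous-time matching pennies game, we also find the exact leading term of the optimal exploitability at every temperature.
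\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
\IEEEPARstart{E}{ntropy}-regularized reinforcement learning (RL) in continuous time rests on the exploratory formulation of Wang, Zariphopoulou and Zhou \cite{wzz}. Actions are replaced by probability distributions, the drift and the covariance are averaged over them, and optimal policies take Gibbs form. This formulation underlies continuous-time $q$-learning \cite{jz}. It has been extended to mean field games \cite{gxz}, to games with finitely many players \cite{liu}, and to Stackelberg games with regime switching \cite{hlxx}.

An averaged coefficient cannot be applied to a physical system. The agent has to draw an action, hold it, and later switch to another. We call any rule for doing so an \emph{execution} of the policy. The standard rule is grid sampling, which draws a new action at each of $n$ equally spaced times.

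For a single agent, grid sampling is well understood. In a game, however, a held action leaves a trace in the state. An opponent with a faster clock can read the trace and respond while the action is still in force. Two questions follow. Does an exploratory equilibrium survive execution when the players do not share a clock? And is grid sampling the best use of a limited number of switches? To our knowledge, both have been open.

\subsection{Main contributions of this paper}
The study of execution began with one agent. Szpruch, Treetanthiploet and Zhang \cite{stz} bounded the cost of grid sampling in linear-quadratic problems, and Bender and Thuan \cite{bt} studied its limit. The strongest general estimates that we know are those of Jia, Ouyang and Zhang \cite{joz}. They prove weak order one for smooth test functions, and pathwise order one half when the volatility is uncontrolled. For zero-sum games, Buckdahn, Li and Quincampoix \cite{blq} obtained a value in mixed strategies when both players use the same partition. S\^irbu \cite{sirbu1} obtained one when both can mix continuously in time.

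Our starting point is the work of Hu, Li, Xu and Xu \cite{hlxx}. There a leader commits to an entropy-regularized policy, and the follower faces dynamics and costs that depend on the leader only through the \emph{distribution} of her action. Their derivation freezes both actions over a common short interval, and they do not study execution. We apply their idea to the distribution that the follower actually faces, namely his posterior belief about the leader's current action. The exploratory model is exact if this belief equals the Gibbs policy. Execution thus becomes the problem of keeping the belief near the policy with few switches.

Table \ref{tab} summarizes the answer, which has four parts.
\begin{itemize}
\item For additive drifts, we give an execution with error $O(n^{-1})$ against every opponent, including in total variation on path space. It does not observe the opponent's actions. For nondegenerate policies this order is optimal, and every rule tied to a grid of $n$ points has error $\Omega(n^{-1/2})$.
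\item For every drift that is not additive, we prove that the optimal order is $n^{-1/2}$.
\item If the action affects the volatility, no execution converges. If the volatility identifies the action, the player can guarantee only the Stackelberg value of the game in which her actions are public.
\item For matching pennies, we compute the exact leading term of the optimal exploitability, uniformly in the temperature.
\end{itemize}

\begin{table}[h]
\caption{Order of the execution error with $n$ switches, for nondegenerate policies}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
The action enters & Grid sampling & Best execution\\
\hline
the drift, additively & $n^{-1/2}$ & $n^{-1}$\\
the drift, interacting with the opponent's action & $n^{-1/2}$ & $n^{-1/2}$\\
the volatility & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

Several ingredients come from other fields. Changing a distribution with few switches by coupling is the device of lazy online learning \cite{kv,gvw}. Hiding a drift from a Bayesian observer is the theme of Kyle's insider model \cite{kyle}. Probing a system with a secret signal resembles dynamic watermarking \cite{sk}. That volatility reveals actions at high frequency is familiar from repeated games \cite{fl}. The exact constant uses the reflection rule of singular control \cite{kar}.

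Section \ref{sec2} sets up the model and states the problem. Section \ref{sec3} establishes the limits of execution. Section \ref{sec4} presents the algorithm and its guarantee. Section \ref{sec5} treats matching pennies. The longer proofs are in the appendices.

\section*{Notations}
For a measure $\mu$ and a function $\varphi$, we write $\mu(\varphi)=\int\varphi\,d\mu$ and $\|\mu\|=\sup_{|\varphi|\le1}|\mu(\varphi)|$. Measures are identified with their densities. The Euclidean norm is $|\cdot|$, and $a\wedge b=\min\{a,b\}$. Relative entropy is denoted by $\mathrm{KL}$. Positive constants $c,C$ may change from line to line. They depend on the model and the policy, but never on $n$, the execution or the opponent's strategy.

\section{Formulation and problem}\label{sec2}
We first describe the game that is actually played, and then its exploratory idealization.

\subsection{Two-player game with hidden actions}
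We use the weak formulation \cite{hl}, in which every pair of feedback strategies is well posed. Fix a horizon $T$. A probability space $(\Omega,\F,\PP)$ carries four independent objects: a $d$-dimensional Brownian motion $B$, a Markov chain $\alpha$ on a finite set $\mathcal M$ with generator $(q_{ij})$, and two sequences $\xi,\zeta$ of independent uniform variables. The sequences are the private seeds of player I and player II. From a fixed initial state and regime, let
\begin{equation}
dX_t=b_0(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dB_t ,
\end{equation}
where $\sigma$ is invertible. Put $S_t=(t,X_t,\alpha_t)$, with generic value $s=(t,x,i)$.

The public filtration $\F_t$ is generated by $(X,\alpha)$, or equivalently by $(B,\alpha)$. Player I knows $\F_t$ and $\xi$. Player II, the opponent, knows $\G_t=\F_t\vee\sigma(\zeta)$. Neither sees the other's actions. We put $\HH_t=\F_t\vee\sigma(\xi,\zeta)$ and augment all filtrations as usual.

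Player I acts in a Polish space $U$, equipped with a $\sigma$-finite measure of full support. Player II acts in a measurable space $V$, whose points may be mixed actions or joint actions of several players.

\begin{definition}
An \emph{execution} is a right-continuous, piecewise constant, $U$-valued process $u$ adapted to the information of player I. Its number of switches is $N(u)$. A \emph{strategy} of player II is any $\G$-progressive $V$-valued process $v$.
\end{definition}

The actions enter through a function $\beta(s,a,v)\in\R^d$. Define $d\PP^{u,v}=Z_T\,d\PP$, where
\begin{equation}\label{Z}
Z_t=\exp\Big(\int_0^t\beta(S_r,u_r,v_r)\cdot dB_r-\frac12\int_0^t|\beta(S_r,u_r,v_r)|^2dr\Big).
\end{equation}
Under $\PP^{u,v}$, the process $W=B-\int\beta\,dr$ is an $\HH$-Brownian motion, the law of $(\alpha,\xi,\zeta)$ is unchanged, and
\begin{equation}\label{dyn}
dX_t=\big[b_0+\sigma\beta(S_t,u_t,v_t)\big]dt+\sigma\,dW_t .
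\end{equation}

\subsection{Exploratory framework and execution gap}
Let $\pi(a\mid s)$ be a feedback density on $U$, and put $\pi_t=\pi(\cdot\mid S_t)$. The exploratory law $\PP^{\pi,v}$ is defined by \eqref{Z} with the integrand replaced by $\bar\beta_r=\pi_r(\beta(S_r,\cdot,v_r))$.

\begin{assumption}\label{ass}
There is a constant $L$ such that:
\begin{enumerate}
\item[(i)] $b_0$ and $\sigma$ are Lipschitz in $x$. Under $\PP$, the process $S$ spends positive expected time in every nonempty open subset of $(0,T)\times\R^d\times\mathcal M$.
\item[(ii)] $\beta$ is measurable, bounded by $L$, continuous in $a$, and $L$-Lipschitz in $(t,x)$.
\item[(iii)] $\pi$ is measurable and positive. For every bounded measurable $\varphi$, the function $\pi(\varphi\mid s)$ is $C^1$ in $(t,x)$, with gradient bounded by $L\sup|\varphi|$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout.

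\begin{remark}
Condition (iii) is the regularity that entropy regularization provides. On a finite action set, it holds for every Gibbs policy $\pi\propto e^{-q(s,a)/\lambda}$ whose energy $q$ is $C^1$ with bounded gradient. It also holds for Gaussian policies with a Lipschitz $C^1$ mean and a regime-dependent positive definite covariance.
\end{remark}

A \emph{test} is a pair $(f,g)$ bounded by $1$. Here $f_t(a)$ is jointly measurable and $\G$-progressive, and $g$ is $\G_T$-measurable. Up to scaling, tests include every bounded running and terminal cost. They also include every bet on the current action of player I that the opponent can base on the history.

\begin{definition}
The \emph{gap} of an execution $u$ is
\begin{equation}\label{gap}
\gap(u)=\sup_{v,f,g}\left|\E^{u,v}\Big[\int_0^Tf_t(u_t)\,dt+g\Big]-\E^{\pi,v}\Big[\int_0^T\pi_t(f_t)\,dt+g\Big]\right|.
\end{equation}
The execution has \emph{budget} $n$ if $\E^{u,v}N(u)\le n$ for every $v$. For an integer $n\ge1$, let $\varepsilon(n)$ be the infimum of $\gap(u)$ over executions with budget $n$.
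\end{definition}

\begin{problem}\label{prob}
Determine the order of $\varepsilon(n)$, and construct an execution that attains it.
\end{problem}

\section{Limits of policy execution}\label{sec3}
We first bound the gap in terms of the opponent's belief (Lemma \ref{lem1}) and apply the bound to grid sampling (Proposition \ref{prop1}). We then give lower bounds for all executions (Theorems \ref{thm1} and \ref{thm2}). Finally, we allow the action to affect the volatility (Theorem \ref{thm3}).

Write $\E_\xi=\E[\,\cdot\mid\G_T]$ for integration over the seed of player I under $\PP$. For nonnegative $\HH_t$-measurable $Y$, Bayes' formula reads
\begin{equation}\label{bayes}
\E^{u,v}[Y\mid\G_t]=\E_\xi[YZ_t]\big/\E_\xi[Z_t].
\end{equation}
The \emph{belief} $\mu_t$ is the resulting conditional law of $u_t$.

\begin{lemma}\label{lem1}
Suppose that $\E^{u,v}\int_0^T\|\mu_t-\pi_t\|^2dt\le\epsilon^2$ for every $v$. Then
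\[
\sup_v\mathrm{KL}\big(\PP^{u,v}|_{\G_T}\,\big\|\,\PP^{\pi,v}|_{\G_T}\big)\le\tfrac12L^2\epsilon^2,
\qquad
\gap(u)\le\big(\sqrt T+(T+1)L\big)\epsilon .
\]
\end{lemma}

\begin{proposition}\label{prop1}
Grid sampling with mesh $T/n$ has budget $n$ and gap at most $Cn^{-1/2}$.
\end{proposition}

Appendix \ref{appA} contains both proofs.

\begin{definition}
The drift is \emph{additive} if $\beta(s,a,v)-\beta(s,a,v')$ does not depend on $a$, for all $s,v,v'$. Equivalently, $\beta=\beta_1(s,a)+\beta_2(s,v)$, and we enlarge $L$ so that it bounds both terms. The policy is \emph{nondegenerate} if, for some bounded measurable $\varphi$ and some $v^\circ\in V$, the function
\begin{equation}\label{kappa}
\kappa(s)=\operatorname{Cov}_{\pi(\cdot\mid s)}\big(\varphi,\beta(s,\cdot,v^\circ)\big)-\sigma^{\top}\nabla_x\pi(\varphi\mid s)
\end{equation}
is not identically zero.
\end{definition}

\begin{remark}
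The first term in \eqref{kappa} is the response of a Bayesian belief to a shock in the state. The second is the response of the policy. A policy is therefore degenerate only if it responds to every shock exactly as a posterior would. A policy that does not depend on $x$ is nondegenerate as soon as the action affects the drift.
\end{remark}

\begin{theorem}\label{thm1}
Let $\pi$ be nondegenerate.
\begin{enumerate}
\item[(i)] For all $n$, we have $\varepsilon(n)\ge c/n$.
\item[(ii)] For all large $n$, every execution that switches only at multiples of $T/n$ has gap at least $cn^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
If the drift is not additive, then $cn^{-1/2}\le\varepsilon(n)\le Cn^{-1/2}$ for all $n$.
\end{theorem}

These are proved in Appendices \ref{appB} and \ref{appC}.

\begin{remark}
Both proofs use a bet on a noisy measurement of the action over the last $\delta$ units of time. The bet earns order $\sqrt\delta$. In Theorem \ref{thm1} the noise is public, so player I can time her switches against it and recover order $n\delta$. In Theorem \ref{thm2} the opponent modulates his own action with a secret code, which makes the measurement noise private. Player I can then recover only order $n\delta^{3/2}$.
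\end{remark}

We now let the action affect the volatility. For the rest of this section, replace \eqref{dyn} by
\[
dX_t=b(S_t,u_t,v_t)\,dt+\sigma(S_t,u_t,v_t)\,dW_t,\qquad\Sigma=\sigma\sigma^{\top}.
\]
The coefficients are bounded, measurable, and uniformly Lipschitz in $(t,x)$. Both players use elementary feedback strategies \cite{sirbu2}. Such a strategy switches a bounded number of times, at stopping rules, and depends nonanticipatively on $(X,\alpha)$ and the player's seed. Solving from one switch to the next gives a unique strong solution.

Let $\PP^{\pi,v}$ be the law of a solution with the averaged drift and the averaged covariance $\bar\Sigma(s,v)=\pi(\Sigma(s,\cdot,v)\mid s)$. The gap is again \eqref{gap}, with tests given by Borel nonanticipating functionals of the opponent's observations.

\begin{theorem}\label{thm3}
(i) For every constant action $v^\circ$ and every execution $u$,
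\[
\gap(u)\ge\E^{\pi,v^\circ}\int_0^T\pi_t\big(1\wedge|\Sigma(S_t,\cdot,v^\circ)-\bar\Sigma(S_t,v^\circ)|\big)\,dt .
\]

(ii) Let $U$ and $V$ be finite, and let $a\mapsto\Sigma(s,a,v)$ be injective for all $s,v$. Player I pays player II the amount $J=\E[\int_0^Tf_0(S_t,u_t,v_t)\,dt+g_0(S_T)]$, where $f_0$ is bounded and uniformly continuous. Suppose that $\phi\in C^{1,2}$ solves the weakly coupled leader--follower system
\begin{equation}\label{hjbi}
\min_{a\in U}\max_{v\in V}H(s,a,v)=0,\qquad\phi|_{t=T}=g_0,
\end{equation}
where
\[
H=f_0+\partial_t\phi+b\cdot\nabla_x\phi+\tfrac12\operatorname{tr}(\Sigma\nabla_x^2\phi)+\sum_jq_{ij}\phi(t,x,j).
\]
Suppose also that $\phi$ and these derivatives are bounded and uniformly continuous. Let $J_n=\inf_u\sup_vJ$, where $u$ makes at most $n$ switches. Then $J_n\ge\phi(S_0)$ for every $n$, and $J_n\to\phi(S_0)$.
\end{theorem}

Appendix \ref{appD} contains the proof.

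\begin{remark}
The bound in (i) does not depend on the number of switches. It vanishes only if the action almost never affects the volatility along exploratory paths. In (ii), the minimum in \eqref{hjbi} is over pure actions. Randomization is then of no use, and player I is in effect a Stackelberg leader whose actions are public.
\end{remark}

\section{Belief correction algorithm}\label{sec4}
We return to \eqref{dyn} and assume that $\beta=\beta_1+\beta_2$ is additive. Grid sampling erases the opponent's knowledge by drawing a new action, which costs a switch with probability of order one. Over a time $\eta$, however, his belief moves only by order $\sqrt\eta$. A switch with probability of order $\sqrt\eta$ is enough to move it back, provided that the switch is biased against the actions favored by the recent path.

\subsection{Algorithm design}
Fix an integer $k\ge1$ and put $t_j=jT/k^2$. For $r\le t$, define
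\begin{equation}\label{nu}
\begin{aligned}
\ell_{r,t}(a)&=\exp\Big(\int_r^t\beta_1(S_\tau,a)\cdot dB_\tau-\frac12\int_r^t|\beta_1(S_\tau,a)|^2d\tau\Big),\\
\nu_{r,t}(a)&=\pi_r(a)\,\ell_{r,t}(a)\big/\pi_r(\ell_{r,t}).
\end{aligned}
\end{equation}
These quantities can be computed from the public path, because $dB=\sigma^{-1}(dX-b_0\,dt)$. If $\pi_r$ is a Gibbs law with energy $q$ and temperature $\lambda$, then $\nu_{r,t}$ is the Gibbs law with energy $q-\lambda\ln\ell_{r,t}$. Algorithm \ref{alg} removes this shift by a maximal coupling.

\begin{algorithm}[h]
\caption{Belief correction}\label{alg}
\begin{algorithmic}
\STATE At each time $t_j$, $0\le j<k^2$, carry out the applicable step with unused coordinates of $\xi$. Hold the resulting action until $t_{j+1}$.
\STATE \textbf{Refresh (if $k$ divides $j$):} Draw a new action from $\pi_{t_j}$.
\STATE \textbf{Correction (otherwise):} Let $a$ be the current action and $\nu=\nu_{t_{j-1},t_j}$. Keep $a$ with probability $1\wedge\big(\pi_{t_j}(a)/\nu(a)\big)$. If it is not kept, draw a new action from the density proportional to $(\pi_{t_j}-\nu)^+$.
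\end{algorithmic}
\end{algorithm}

The correction step cancels the Brownian movement of the belief. Player I cannot compute the remaining movement, because it depends on the opponent's actions. Additivity makes that movement grow at most linearly in time, and the refresh step erases it.

\subsection{Convergence of the algorithm}
\begin{theorem}\label{thm4}
Let the drift be additive. Against every strategy $v$, Algorithm \ref{alg} satisfies
\[
\E^{u,v}N(u)\le Ck,\qquad\sup_{t<T}\E^{u,v}\|\mu_t-\pi_t\|^2\le Ck^{-2}.
\]
Hence $\gap(u)\le C/k$, and the relative entropy in Lemma \ref{lem1} is at most $Ck^{-2}$. In particular, $\varepsilon(n)\le C/n$.
\end{theorem}

Appendix \ref{appE} contains the proof. Together with Theorems \ref{thm1} and \ref{thm2}, this solves Problem \ref{prob} for every nondegenerate policy.

\begin{remark}
The algorithm considers a switch at order $n^2$ times, although it makes only order $n$ switches. By Theorem \ref{thm1}(ii), a uniform grid with $o(n^2)$ points cannot give a gap of order $1/n$ for a nondegenerate policy.
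\end{remark}

The guarantee transfers to equilibria. Consider finitely many players with finite action sets, bounded costs, and a drift that is additive in all their actions. Each player may also pay a nonnegative multiple of the negative entropy of the mixed action that it plays, or of the policy that it executes. A deviation is any mixed-action process based on the public history and the player's own seed, with no limit on switches.

\begin{corollary}
Suppose that policies satisfying Assumption \ref{ass} form an $\epsilon$-Nash equilibrium of the exploratory game. If all players run Algorithm \ref{alg} independently, the result is an $(\epsilon+C/k)$-Nash equilibrium, and each player makes at most $Ck$ expected switches.
\end{corollary}

\begin{IEEEproof}
Single out a player who runs the algorithm. The others together form a strategy of player II, whether they execute, play mixed actions or deviate. Every cost, including its bounded entropy term, is a multiple of a test. By Theorem \ref{thm4}, replacing this player's execution by its policy changes each cost by at most $C/k$. Make this replacement for one player at a time, both in the proposed profile and in any unilateral deviation. Then apply the equilibrium inequality of the exploratory game.
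\end{IEEEproof}

\section{Matching pennies: an illustrative case study}\label{sec5}
The gap is a supremum over payoffs. This section shows that the same rates govern the exploitability of one fixed game. All results here are analytical.

Let $U=V=\{-1,1\}$, with one regime and $dX_t=u_t\,dt+dW_t$. Player I pays $\int_0^Tu_tv_t\,dt$ to player II. Uniform play by both is the exploratory equilibrium at every temperature, and its value is zero.

Let player II use mixed actions and pay $\lambda\ge0$ times their relative entropy to the uniform law. His action does not affect the state, so we write $\E^u$ for $\E^{u,v}$. Put $m_t=\E^u[u_t\mid\F_t]$. Maximizing at each time shows that his best payoff against $u$ is
\[
\mathcal E_\lambda(u)=\E^u\int_0^Tc_\lambda(m_t)\,dt,\qquad c_\lambda(m)=\lambda\ln\cosh(m/\lambda),\qquad c_0(m)=|m|.
\]

\subsection{Optimal exploitability}
\begin{theorem}\label{thm5}
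As $n\to\infty$, uniformly in $\lambda\ge0$,
\[
\inf_{u:\ \E^uN(u)\le n}\mathcal E_\lambda(u)=(1+o(1))\;4n\int_0^{T/(4n)}c_\lambda(m)\,dm .
\]
The leading term is $T^2/(8n)$ for $\lambda=0$, and $T^3/(96\lambda n^2)$ for fixed $\lambda>0$.
\end{theorem}

Appendix \ref{appF} contains the proof.

\subsection{Comparison with grid sampling}
Grid sampling with mesh $h=T/(2n)$ makes about $n$ expected switches. On the $j$th cell, $m_t=\tanh(X_t-X_{jh})$. With $G$ standard normal, expansion for small $h$ gives
\[
\mathcal E_0\sim\tfrac23T\sqrt h\;\E|G|\approx0.376\,T^{3/2}n^{-1/2},
\qquad
\mathcal E_\lambda\sim\frac{T^2}{8\lambda n}\quad(\lambda>0\text{ fixed}).
\]
Optimal execution thus doubles the exponent at every fixed temperature. For $T=1$, the leading terms reach $\mathcal E_0=10^{-3}$ at $125$ switches for the optimal execution, and at about $1.4\times10^5$ switches for grid sampling.

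\subsection{Impact of the observation channel}
Suppose that player II also chooses a probe $w_t\in\{-1,1\}$, and that $dX_t=u_tw_t\,dt+dW_t$. In Appendix \ref{appC}, take $\varphi(a)=a/2$. Then $F\equiv1/2$, so \eqref{occ} holds without its gap term. The test used there is the payoff of a mixed action of player II. With Proposition \ref{prop1}, this shows that the optimal exploitability at $\lambda=0$ has order $n^{-1/2}$.

If instead $dX_t=(2+u_t)\,dW_t$, then $\phi=T-t$ solves \eqref{hjbi}. By Theorem \ref{thm3}, the exploitability at $\lambda=0$ equals $T$ for every $n$.

\section{Conclusion}
We have determined how accurately an entropy-regularized policy can be executed against an opponent who watches the state. The optimal error has order $n^{-1}$ for additive drifts and $n^{-1/2}$ for all other drifts. It does not vanish when the action affects the volatility. In the additive case, grid sampling needs quadratically more switches than belief correction.

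The rate results assume that the actions have a bounded effect on the drift. They cover Gaussian policies acting through saturating inputs, but not linear-quadratic models with unbounded inputs. The algorithm also needs $b_0$, $\sigma$ and $\beta_1$, and its budget holds in expectation. We leave open the removal of these restrictions, as well as the exact order for degenerate policies.

\appendices
\section{Proofs of Lemma \ref{lem1} and Proposition \ref{prop1}}\label{appA}
Throughout the appendices, we take jointly measurable versions of stochastic integrals that depend on a parameter. We also use the stochastic Fubini theorem, which allows $\E_\xi$ to be moved inside a $dB$ integral with a square-integrable integrand \cite[Ch.~IV]{protter}.

\begin{IEEEproof}[Proof of Lemma \ref{lem1}]
Put $z_t=\E_\xi Z_t$ and $\hat\beta_t=\mu_t(\beta(S_t,\cdot,v_t))$. Applying $\E_\xi$ to $dZ=Z\beta\cdot dB$ and using \eqref{bayes} gives $dz=z\hat\beta\cdot dB$. On $\G_T$, the two laws therefore have exponential densities with integrands $\hat\beta$ and $\bar\beta$. By Girsanov's theorem, their relative entropy is
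\[
\tfrac12\,\E^{u,v}\int_0^T|\hat\beta_t-\bar\beta_t|^2dt\le\tfrac12L^2\epsilon^2 .
\]

Let $(f,g)$ be a test. We have $\E^{u,v}f_t(u_t)=\E^{u,v}\mu_t(f_t)$. By the Cauchy--Schwarz inequality, replacing $\mu_t$ by $\pi_t$ changes the time integral by at most $\sqrt T\epsilon$. The variable $\int_0^T\pi_t(f_t)\,dt+g$ is $\G_T$-measurable and bounded by $T+1$. By Pinsker's inequality, its expectations under the two laws differ by at most $(T+1)L\epsilon$.
\end{IEEEproof}

\begin{lemma}\label{lem2}
In \eqref{nu}, replace $\beta_1(S_\tau,a)$ by any jointly measurable, $\G$-progressive $\gamma_\tau(a)$ bounded by $L$. Then, for all $u$, $v$ and $r\le t$,
\[
\E^{u,v}\|\nu_{r,t}-\pi_t\|^2\le C(t-r).
\]
\end{lemma}

\begin{IEEEproof}
Write $\ell=\ell_{r,t}$. Since $\|\nu_{r,t}-\pi_r\ell\|=|1-\pi_r(\ell)|$, we have
\[
\|\nu_{r,t}-\pi_r\|\le2\pi_r(|\ell-1|).
\]
Under $\PP^{u,v}$, the variable $\ell(a)$ is the stochastic exponential of $\int_r^t\gamma_\tau(a)\cdot dW_\tau$, multiplied by a factor between $e^{-L^2(t-r)}$ and $e^{L^2(t-r)}$. Given $\HH_r$, this exponential has mean $1$ and second moment at most $e^{L^2(t-r)}$. Thus $\E^{u,v}[|\ell(a)-1|^2\mid\HH_r]\le C(t-r)$ for every $a$. Jensen's inequality gives $\E^{u,v}\|\nu_{r,t}-\pi_r\|^2\le C(t-r)$.

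Next, Assumption \ref{ass}(iii) yields
\[
\|\pi_t-\pi_r\|\le L(t-r+|X_t-X_r|)+2\cdot\mathbf 1\{\alpha_t\ne\alpha_r\}.
\]
The coefficients of \eqref{dyn} have linear growth uniformly in the actions, so $\E^{u,v}|X_t-X_r|^2\le C(t-r)$. The probability of a regime change is also at most $C(t-r)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop1}]
There are at most $n-1$ switches. Let $r$ be the last grid point not after $t$, and take $\gamma_\tau(a)=\beta(S_\tau,a,v_\tau)$. Then $Z_t=Z_r\ell_{r,t}(u_r)$. Under $\E_\xi$, the action $u_r$ has law $\pi_r$ and is independent of $Z_r$. Hence \eqref{bayes} gives $\mu_t=\nu_{r,t}$. Apply Lemmas \ref{lem2} and \ref{lem1}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm1}}\label{appB}
\emph{Step 1 (Localization).} Let $F(s,a)$ be bounded when $s$ ranges over a compact set. Suppose that $\bar F(s)=\pi(F(s,\cdot)\mid s)$ is continuous and positive somewhere. Choose a nonzero continuous function $\chi$ with values in $[0,1]$ and compact support in $(0,T)\times\R^d\times\mathcal M$, such that $\bar F$ is positive on that support. Put $\chi_r=\chi(S_r)$.

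Let $Z$ be the density of $\PP^{u,v}$ or of $\PP^{\pi,v}$. Then $\E Z^{-1}\le e^{L^2T}$, so the Cauchy--Schwarz inequality gives
\[
\Big(\E\int_0^T\chi_r\,dr\Big)^2\le Te^{L^2T}\,\E\Big[Z\int_0^T\chi_r\,dr\Big].
\]
The left side is positive by Assumption \ref{ass}(i). Since $\chi F$ is a constant multiple of a test, there is $c_*>0$ such that, for all $u$ and $v$,
\begin{equation}\label{occ}
\E^{u,v}\int_0^T\chi_rF(S_r,u_r)\,dr\ge c_*-C\gap(u).
\end{equation}

\emph{Step 2 (Short windows).} Take $\delta$ so small that $\chi$ vanishes after time $T-\delta$. Let $I_r$ indicate that $u$ switches in $(r,r+\delta]$. A single switch is counted for a set of $r$ of length at most $\delta$. For an execution with budget $n$, it follows that
\begin{equation}\label{count}
\int_0^{T-\delta}\E^{u,v}I_r\,dr\le n\delta .
\end{equation}
For $|\varphi|\le1/2$, put $p(s)=\pi(\varphi\mid s)$ and $\psi(s,a)=\varphi(a)-p(s)$. Then $|\psi|\le1$, and $\psi$ has mean zero under the policy. Define $\Delta W=W_{r+\delta}-W_r$ and
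\[
\omega_r=\delta+\sup_{r\le\tau\le r+\delta}|X_\tau-X_r|+\mathbf 1\{\alpha\text{ jumps in }(r,r+\delta]\}.
\]
Uniformly in $r$, $u$ and $v$,
\begin{equation}\label{window}
\begin{aligned}
\E^{u,v}[\chi_r\omega_r]&\le C\sqrt\delta,\\
\E^{u,v}\big[\chi_r\,|p(S_{r+\delta})-p(S_r)-(\sigma^{\top}\nabla_xp)(S_r)\cdot\Delta W|\big]&=o(\sqrt\delta).
\end{aligned}
\end{equation}
The first bound is the usual moment estimate for \eqref{dyn}. For the second, It\^o's isometry shows that $\chi_r(X_{r+\delta}-X_r-\sigma(S_r)\Delta W)$ is $O(\delta)$ in $L^2$. A regime jump has probability $O(\delta)$. The bound then follows from Taylor's formula, because the gradient of $p$ is bounded, and is uniformly continuous near the support of $\chi$.

\emph{Step 3 (The bet).} Take $\varphi$ and $v^\circ$ from \eqref{kappa}, scaled so that $|\varphi|\le1/2$. Choose a unit vector $\theta$ such that $\theta\cdot\kappa$ is positive somewhere. Apply Step 1 to
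\[
F(s,a)=\psi(s,a)\,\theta\cdot\beta(s,a,v^\circ)-\theta\cdot(\sigma^{\top}\nabla_xp)(s),
\]
for which $\bar F=\theta\cdot\kappa$. Let $v\equiv v^\circ$ and $g=0$. Set $f_t=0$ for $t<\delta$, and
\[
f_{r+\delta}(a)=\chi_r\,\psi(S_{r+\delta},a)\,Y_r,\qquad
Y_r=\sin\big(\delta^{-1/2}\theta\cdot(B_{r+\delta}-B_r)\big).
\]
This is a test whose exploratory value is zero.

Under $\PP^{u,v}$, the variable $G=\delta^{-1/2}\theta\cdot\Delta W$ is standard normal and independent of $\HH_r$. Since $dB=dW+\beta\,dt$, we have $|Y_r-\sin G|\le L\sqrt\delta$ and
\[
\big|Y_r-\sin G-\sqrt\delta\,\theta\cdot\beta(S_r,u_r,v^\circ)\cos G\big|\le C\sqrt\delta\,(I_r+\omega_r)+C\delta .
\]
Moreover, $|\varphi(u_{r+\delta})-\varphi(u_r)|\le I_r$. Use these bounds and \eqref{window} to expand the product $\psi Y_r$. The Gaussian identities
\[
\E\sin G=0,\qquad\E\cos G=e^{-1/2},\qquad\E[\Delta W\sin G]=e^{-1/2}\sqrt\delta\,\theta
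\]
then give
\begin{equation}\label{bet}
\E^{u,v}f_{r+\delta}(u_{r+\delta})\ge e^{-1/2}\sqrt\delta\;\E^{u,v}[\chi_rF(S_r,u_r)]-C\,\E^{u,v}I_r-o(\sqrt\delta).
\end{equation}

\emph{Step 4 (Choice of the window).} Integrate \eqref{bet} in $r$ and use \eqref{occ} and \eqref{count}. For all $\delta$ below a threshold that does not depend on $u$,
\[
2\gap(u)\ge c_1\sqrt\delta-C_1n\delta .
\]
The choice $\sqrt\delta=c_1/(2C_1n)$ proves (i) for large $n$. Since $\varepsilon$ is nonincreasing, a smaller constant covers all $n$.

For (ii), take $\delta=T/(2n)$ and $A_n=\bigcup_j[2j\delta,(2j+1)\delta)$. Replace $\chi_r$ by $\chi_r\mathbf 1_{A_n}(r)$. On $A_n$ we have $I_r=0$. The indicators $\mathbf 1_{A_n}$ converge weakly to $1/2$, so \eqref{occ} still holds for $v\equiv v^\circ$ and large $n$, with $c_*/3$ in place of $c_*$. Integrating \eqref{bet} over $A_n$ gives $\gap(u)\ge c\sqrt\delta$. \hfill$\blacksquare$

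\section{Proof of Theorem \ref{thm2}}\label{appC}
The upper bound is Proposition \ref{prop1}. For the lower bound, choose $s_0$ and $v_+,v_-\in V$ such that, with
\[
\beta^\pm(s,a)=\tfrac12\big[\beta(s,a,v_+)\pm\beta(s,a,v_-)\big],
\]
the function $\beta^-(s_0,\cdot)$ is not constant. Choose a unit vector $\theta$ for which $\varphi=\theta\cdot\beta^-(s_0,\cdot)/(2L)$ is not constant. Use Steps 1 and 2 of Appendix \ref{appB} with $F=\psi\,\theta\cdot\beta^-$. They apply because $\bar F(s_0)=2L\operatorname{Var}_{\pi(\cdot\mid s_0)}\varphi$. This variance is positive, since $\varphi$ is continuous and the policy has full support.

\emph{Step 1 (The secret code).} Fix an execution $u$ with budget $n$. Divide $[0,T)$ into equal cells $D_1,\dots,D_K$. Player II draws independent fair signs $\epsilon_1,\dots,\epsilon_K$ from $\zeta$ and plays $v_{\epsilon_l}$ on $D_l$. Call this strategy $v^K$. Put
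\[
x_l=\int_{D_l}\beta^-(S_\tau,u_\tau)\cdot dB_\tau-\int_{D_l}(\beta^+\cdot\beta^-)(S_\tau,u_\tau)\,d\tau .
\]
These variables are measurable with respect to $\mathcal I=\F_T\vee\sigma(\xi)$. The density $Z_T$ is an $\mathcal I$-measurable factor times $\prod_le^{\epsilon_lx_l}$. Under $\PP^{u,v^K}$ and given $\mathcal I$, the signs are therefore independent, with means $\tanh x_l$.

\emph{Step 2 (The private measurement).} Put $y_l=\delta^{-1/2}\int_{D_l}\theta\cdot dB$. Use the test $f_{r+\delta}(a)=\chi_r\psi(S_{r+\delta},a)Y_r$ and $g=0$, now with
\[
Y_r=\sin\Big(\sum_l\epsilon_ly_l\Big).
\]
Here and below, $l$ ranges over the cells contained in $[r,r+\delta]$. The exploratory value is again zero. By Step 1,
\[
\E^{u,v^K}[Y_r\mid\mathcal I]=\operatorname{Im}\prod_l\big(\cos y_l+\mathrm i\tanh x_l\,\sin y_l\big).
\]
For small arguments, each factor equals $\exp\big(-y_l^2/2+\mathrm ix_ly_l+O(|x_l|^3+|y_l|^3)\big)$.

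Keep $u$, $r$ and $\delta$ fixed, and let $K\to\infty$. The Burkholder--Davis--Gundy inequality gives $\E\sum_l(|x_l|^3+|y_l|^3)\to0$. Convergence of quadratic covariations gives, in $\PP$-probability,
\[
\sum_ly_l^2\to1,\qquad\sum_lx_ly_l\to\sqrt\delta\,b_r,\qquad
b_r=\frac1\delta\int_r^{r+\delta}\theta\cdot\beta^-(S_\tau,u_\tau)\,d\tau .
\]
Hence $\E^{u,v^K}[Y_r\mid\mathcal I]\to e^{-1/2}\sin(\sqrt\delta\,b_r)$ in $\PP$-probability. The variables are bounded, so they also converge in $L^2(\PP)$. The densities $Z_T$ are bounded in $L^2(\PP)$ uniformly in $K$, and the other factors of the test are $\mathcal I$-measurable. Dominated convergence in $r$ now yields
\[
\gap(u)\ge e^{-1/2}\,\E^{u,v^K}\int_0^{T-\delta}\chi_r\,\psi(S_{r+\delta},u_{r+\delta})\sin(\sqrt\delta\,b_r)\,dr-o(1)
\qquad(K\to\infty).
\]

\emph{Step 3 (Choice of the window).} Since $p$ and $\beta$ are bounded and Lipschitz in $(t,x)$,
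\[
\big|\psi(S_{r+\delta},u_{r+\delta})\sin(\sqrt\delta\,b_r)-\sqrt\delta\,F(S_r,u_r)\big|\le C\sqrt\delta\,(I_r+\omega_r).
\]
The bounds \eqref{occ}--\eqref{window} are uniform in $K$. Apply them and let $K\to\infty$ to obtain
\[
\gap(u)\ge e^{-1/2}\sqrt\delta\,\big(c_*-C\gap(u)-Cn\delta-C\sqrt\delta\big).
\]
Taking $\delta$ to be a small constant times $1/n$ gives $\gap(u)\ge cn^{-1/2}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm3}}\label{appD}
Let $[X]_t$ be the limit of the sums of $\Delta X\Delta X^{\top}$ over dyadic cells completed by time $t$. For an It\^o process with bounded coefficients, the mean square errors of these sums decay geometrically. They therefore converge almost surely to the quadratic variation. Put
\[
\hat\Sigma_t=\lim_{k\to\infty}k\big([X]_t-[X]_{t-1/k}\big),
\]
with value zero if a limit does not exist. This is a Borel functional of the past path. For each fixed $t>0$, almost surely, it equals $\Sigma(S_t,u_{t-},v_{t-})$ in the executed game and $\bar\Sigma(S_t,v^\circ)$ under $\PP^{\pi,v^\circ}$.

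For (i), take $v\equiv v^\circ$, $g=0$ and $f_t(a)=1\wedge|\Sigma(S_t,a,v^\circ)-\hat\Sigma_t|$. The executed value is zero, since $u_t=u_{t-}$ for all but finitely many $t$. The exploratory value is the stated bound.

For (ii), It\^o's formula with regime switching gives
\[
J=\phi(S_0)+\E\int_0^TH(S_t,u_t,v_t)\,dt .
\]
Let player II use a grid of mesh $\eta$. At each grid point $r>0$, he recovers $u_{r-}$ from $\hat\Sigma_r$ and his own last action, using injectivity. On the next cell he plays a maximizer of $H(S_r,u_{r-},\cdot)$. This maximum is nonnegative by \eqref{hjbi}.

Apart from the first cell and at most $n$ others, $u$ equals $u_{r-}$ throughout the cell $[r,r+\eta)$. The function $H$ is bounded and uniformly continuous in $(t,x)$, and a regime jump in a given cell has probability $O(\eta)$. Thus
\[
J\ge\phi(S_0)-C(n+1)\eta-o(1)\qquad(\eta\to0),
\]
and so $J_n\ge\phi(S_0)$.

Conversely, let player I choose a minimizer in \eqref{hjbi} at each multiple $r$ of $T/n$. Then $H(S_r,u_r,v)\le0$ for every $v$. The same continuity argument gives $J\le\phi(S_0)+o(1)$ as $n\to\infty$, uniformly over opponents. \hfill$\blacksquare$

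\section{Proof of Theorem \ref{thm4}}\label{appE}
Fix $v$ and $t<T$. Let $t_*$ be the last refresh time not after $t$, and put $h=T/k$, so that $t-t_*<h$.

\emph{Step 1 (Removing the opponent's actions).} For $l=1,2$, let $\Lambda^l_t$ be the stochastic exponential of $\int_{t_*}^t\beta_l\cdot dB$, evaluated along the actions played. Additivity gives
\[
Z_t=Z_{t_*}\Lambda^1_t\Lambda^2_te^{R},\qquad
R=-\int_{t_*}^t\beta_1(S_r,u_r)\cdot\beta_2(S_r,v_r)\,dr,\qquad|R|\le L^2h .
\]
The factor $\Lambda^2_t$ does not depend on $\xi$. Given $\G_T$, the factor $Z_{t_*}$ depends only on the coordinates of $\xi$ used before $t_*$. The actions on $[t_*,t]$ depend only on the coordinates used from $t_*$ on.

Let $Y$ be a nonnegative function of these actions. The factors $Z_{t_*}$ and $\Lambda^2_t$ then cancel in \eqref{bayes}, and
\begin{equation}\label{compare}
e^{-2L^2h}Q_t[Y]\le\E^{u,v}[Y\mid\G_t]\le e^{2L^2h}Q_t[Y],\qquad
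Q_t[Y]:=\frac{\E_\xi[Y\Lambda^1_t]}{\E_\xi[\Lambda^1_t]} .
\end{equation}

\emph{Step 2 (The invariant).} We claim that $u_{t_j}$ has law $\pi_{t_j}$ under $Q_{t_j}$. At a refresh time this holds by construction. Suppose that it holds at $t_j$. For $t\in[t_j,t_{j+1}]$ before the next refresh,
\[
\Lambda^1_t=\Lambda^1_{t_j}\,\ell_{t_j,t}(u_{t_j}).
\]
Hence $u_{t_j}$ has law $\nu_{t_j,t}$ under $Q_t$.

Suppose that $t_{j+1}$ is a correction time, and write $\nu=\nu_{t_j,t_{j+1}}$ and $\pi'=\pi_{t_{j+1}}$. The uniform variables used at $t_{j+1}$ do not enter $\Lambda^1_{t_{j+1}}$. They therefore remain uniform and independent of $u_{t_j}$ under $Q_{t_{j+1}}$. The retained mass has density $\nu\wedge\pi'$. The remaining mass equals $\int(\pi'-\nu)^+$ and is placed with density $(\pi'-\nu)^+$. The two densities add up to $\pi'$, which proves the claim. It also follows that a switch at $t_{j+1}$ has $Q_{t_{j+1}}$-probability at most $\frac12\|\nu-\pi'\|$.

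\emph{Step 3 (Accuracy and budget).} For $t\in[t_j,t_{j+1})$, Step 2 and \eqref{compare} give $\|\mu_t-\nu_{t_j,t}\|\le e^{2L^2h}-1$. By Lemma \ref{lem2},
\[
\E^{u,v}\|\mu_t-\pi_t\|^2\le Ch^2+CT/k^2\le Ck^{-2}.
\]
Similarly, the probability of a switch at a correction time $t_{j+1}$ is at most
\[
\tfrac12e^{2L^2h}\,\E^{u,v}\|\nu_{t_j,t_{j+1}}-\pi_{t_{j+1}}\|\le C/k .
\]
There are $k$ refresh times and fewer than $k^2$ correction times, so $\E^{u,v}N(u)\le C_0k$. Lemma \ref{lem1} gives the bounds on the gap and the relative entropy.

For $n\ge C_0$, take $k=\lfloor n/C_0\rfloor$ to obtain $\varepsilon(n)\le C/n$. For smaller $n$, use a constant action and the bound $\gap\le2(T+1)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm5}}\label{appF}
In this appendix, write $c=c_\lambda$ and $\bar c(\delta)=\delta^{-1}\int_0^\delta c(m)\,dm$. The function $c$ is even and increasing in $|m|$. Since $\tanh(x)/x$ decreases on $(0,\infty)$, we have $c(m)\le c(ym)\le y^2c(m)$ for $y\ge1$. The same inequalities hold for $\bar c$. It thus suffices to prove upper and lower bounds of the form $(1+o(1))T\bar c(\delta)$, with $\delta\sim T/(4n)$ and errors independent of $\lambda$.

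\emph{Step 1 (Belief dynamics).} Let $u$ have budget $n$. Put $z_t=\E_\xi Z_t$ and $\rho_t=\E_\xi[u_tZ_t]$, so that $m=\rho/z$. Since $u^2=1$, we have $d(uZ)=Z\,du+Z\,dB$. Therefore
\[
dz=\rho\,dB,\qquad d\rho=d\tilde A+z\,dB,\qquad\tilde A_t=\E_\xi\int_0^tZ\,du .
\]
With $dA=d\tilde A/z$, It\^o's formula gives
\begin{equation}\label{filter}
dm_t=dA_t+(1-m_t^2)(dB_t-m_t\,dt).
\end{equation}
Under $\PP^u$, the process $B-\int m\,dt$ is an $\F$-Brownian motion. Since $z$ and $Z$ are $\PP$-martingales,
\[
\E^u\int_0^T|dA|=\E\int_0^T|d\tilde A|\le\E\int_0^TZ\,|du|=2\,\E^uN(u)\le2n .
\]

\emph{Step 2 (Lower bound).} Choose $\delta\in(0,1)$ with $(4n+2)\delta=T(1-\delta^2)^2$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(m)=(c(\delta)-c(m))^+$. On $[-1,1]$, we have $0\le\Phi\le\Gamma$ and $|\Phi'|\le\Gamma$, where $\Gamma=\delta(c(\delta)-\bar c(\delta))$.

Apply It\^o's formula to $\Phi(m_t)$. The contribution of $A$, including its jumps, is at most $\Gamma\int|dA|$ in absolute value. Hence
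\[
\tfrac12(1-\delta^2)^2\,\E^u\int_0^T(c(\delta)-c(m_t))^+dt\le(2n+1)\Gamma .
\]
By the choice of $\delta$, this implies $Tc(\delta)-\mathcal E_\lambda(u)\le T(c(\delta)-\bar c(\delta))$. Thus $\mathcal E_\lambda(u)\ge T\bar c(\delta)$.

\emph{Step 3 (Upper bound).} For large $n$, choose $\delta\in(0,1)$ with $2n\delta(2-\delta)=T$. Start from a uniform action. Between interventions, $\operatorname{artanh}m_t$ has the same increments as $X_t$. Intervene whenever $|m_t|$ reaches $\delta$. At an intervention, if the action has the same sign as $m_t$, reverse it with probability $\delta^2/(1+\delta)$.

By \eqref{bayes}, each intervention causes a switch with conditional probability $\delta^2/2$ given the public history, and moves $|m_t|$ to $\delta-\delta^2$. The intervention times are public stopping times. They do not accumulate, because $X$ is continuous. Let $K$ be their number.

Each intervention lowers $m^2$ by $\delta^3(2-\delta)$. Applying It\^o's formula to $m^2$ and using \eqref{filter} gives $\delta^3(2-\delta)\,\E^uK\le T$. Hence
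\[
\E^uN(u)=\tfrac12\delta^2\,\E^uK\le n .
\]

Finally, define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''=c$. On $[-\delta,\delta]$ we have $0\le\Psi\le\delta^2\bar c(\delta)$. Each intervention lowers $\Psi(m)$ by at most $\delta^3\bar c(\delta)$. It\^o's formula gives
\[
\tfrac12(1-\delta^2)^2\,\mathcal E_\lambda(u)\le\bar c(\delta)\big(\delta^2+\delta^3\E^uK\big)\le\bar c(\delta)\Big(\delta^2+\frac T{2-\delta}\Big).
\]
Therefore $\mathcal E_\lambda(u)\le(1+o(1))T\bar c(\delta)$. \hfill$\blacksquare$

\end{document}
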